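\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}

\title{How much does the diagonal of a copula tell about Spearman's $\rho$?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tschimpke, Schreyer and Trutschnig (2024) used shuffles and diagonal copulas to study bounds for Spearman's $\rho$ of a bivariate copula given Spearman's footrule $\phi$. Since $\phi$ only records the integral of the diagonal, we ask how far such bounds improve when the whole diagonal is known. The values of $\rho$ compatible with a diagonal form an interval. We characterize all intervals arising in this way and determine, for every value of $\phi$, the exact range of their length and of each of their endpoints. The largest possible length is $\frac{4}{49}(10+\sqrt2)\approx0.932$, compared with about $0.938$ if only $\phi$ is known. The sharp lower bound for the length follows from an optimal convex order inequality between the Bertino copula and the diagonal copula with the same diagonal, which we prove by randomly deleting stripes from a shuffle.
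\end{abstract}

\noindent\emph{Keywords:} Copulas, Concordance, Diagonal, Shuffle, Convex order

\section{Introduction}

Measures of concordance compress the copula of a pair of continuous random variables into one number. One way to see what is lost is to fix this number and ask which values another measure can still take. For Kendall's $\tau$ and Spearman's $\rho$ the answer was given in \cite{SPT}. Later contributions cover $\tau$ and Spearman's footrule $\phi$ \cite{KStau}, $\rho$ and Gini's $\gamma$ \cite{ARS}, and some triples of measures \cite{KLMS,FT}.

For the region $\Omega_{\phi,\rho}$ of all pairs $(\phi(C),\rho(C))$, Kokol Bukov\v{s}ek and Stopar \cite{KS} proved
\begin{equation}\label{eq:KS}
\tfrac{2\sqrt3}{9}(1+2\phi(C))^{3/2}-1\le\rho(C)\le1-\tfrac23(1-\phi(C))^2
\end{equation}
and showed that the lower bound is sharp. Tschimpke, Schreyer and Trutschnig \cite{TST} gave new proofs via symmetric shuffles, identified a dense family of diagonals whose diagonal copulas are shuffles, and constructed copulas closer to the upper bound. The exact upper boundary $\overline\rho$ was then found by Ansari and Rockel \cite{AR}. Any further improvement therefore requires more information than $\phi$.

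The natural candidate is the diagonal $\delta_C(t)=C(t,t)$, of which $\phi$ uses only the integral. For a diagonal $\delta$ put
\[
J_\delta:=\{\rho(C):\delta_C=\delta\}.
\]
Classical pointwise bounds show that $J_\delta=[\rho(B_\delta),\rho(E_\delta)]$, where $B_\delta$ is the Bertino copula and $E_\delta$ the diagonal copula. The results just quoted describe the union of these intervals for fixed $\phi$. Our aim is to describe the intervals themselves, and we obtain three results.

First, every diagonal satisfies
\begin{equation}\label{eq:43}
1-\rho(B_\delta)\ge\tfrac43\,\bigl(1-\rho(E_\delta)\bigr).
\end{equation}
This is the quadratic case of a sharp inequality for all convex functions of the displacement $|U-V|$ (Theorem \ref{thm:cx}). Second, we find the opposite sharp bound and thereby all intervals of the form $J_\delta$ (Theorem \ref{thm:intervals}). Third, for given $\phi$ we determine the exact ranges listed in Table \ref{tab} (Theorem \ref{thm:phi}). It follows that knowledge of the whole diagonal reduces the worst-case uncertainty about $\rho$ by less than one percent, and that $J_\delta$ is never shorter than $\frac29(1-\phi)^2$.

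\begin{table}[ht]
\centering
\begin{tabular}{|l|cc|}
\hline
 & minimum given $\phi$ & maximum given $\phi$\\
\hline
left endpoint of $J_\delta$ & \cite{KS} & follows from \cite{FN02,SPT}\\
right endpoint of $J_\delta$ & this paper & \cite{AR}\\
length of $J_\delta$ & this paper & this paper\\
\hline
\end{tabular}
\caption{Sharp bounds for the interval $J_\delta$.}\label{tab}
\end{table}

Inequality \eqref{eq:43} has a relative in queueing theory. The copulas $E_\delta$ and $B_\delta$ pair arrivals with departures according to the rules `first in, first out' and `last in, first out', respectively. These rules minimize and maximize the variance and other convex functionals of the waiting time \cite{Ki,Ta,Va}, which corresponds to \eqref{eq:43} with constant $1$. The gain to $\frac43$ comes from the uniform marginals.

Section 2 fixes notation and translates the shuffles of \cite{TST} into words of brackets. Section 3 proves the convex order inequality. Section 4 identifies the least informative diagonals and characterizes the intervals $J_\delta$, and Section 5 treats the case of given $\phi$. Elementary calculations are collected in the Appendix.

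\section{Notation and preliminaries}

All copulas are bivariate. We write $\lambda$ for Lebesgue measure, $W$ for the lower Fr\'echet--Hoeffding bound, and $x_+=\max\{x,0\}$. If $(U,V)\sim C$ and $Z=|U-V|$, then
\begin{equation}\label{eq:moments}
\phi(C)=1-3\,\EX Z,\qquad \rho(C)=1-6\,\EX Z^2 .
\end{equation}
For bounded random variables, $X\le_{cx}Y$ means that $\EX c(X)\le\EX c(Y)$ for all convex $c:\R\to\R$. This holds if and only if $\EX X=\EX Y$ and $\EX(z-X)_+\le\EX(z-Y)_+$ for all $z$ \cite[Section 3.A]{SS}.

Let $\D$ be the family of all diagonals of copulas. We identify $\delta\in\D$ with $h(t)=t-\delta(t)$. The functions $h$ so obtained form the convex set
\[
\HH=\{h:[0,1]\to[0,\infty):\ h(0)=h(1)=0,\ h\text{ is $1$-Lipschitz}\}.
\]
Every $h\in\HH$ satisfies $h(t)\le\min\{t,1-t\}$. All copulas with diagonal $\delta$ have footrule $\phi(\delta):=1-6\int_0^1h\,d\lambda$.

The Bertino copula and the diagonal copula are the symmetric copulas given for $u\le v$ by
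\[
B_\delta(u,v)=u-\min_{[u,v]}h,\qquad
E_\delta(u,v)=\min\Bigl\{u,\frac{\delta(u)+\delta(v)}2\Bigr\}.
\]
Both have diagonal $\delta$ and depend continuously on $\delta$ in the uniform norm. Every copula $C$ with diagonal $\delta$ satisfies $C\ge B_\delta$, and also $C\le E_\delta$ if it is symmetric \cite{FN97,FN02,NQRU}. Now $\rho$ is affine and monotone, and averaging $C$ with its transpose changes neither $\rho$ nor the diagonal. Hence
\[
J_\delta=[\rho(B_\delta),\rho(E_\delta)].
\]

We write $Z_B$ and $Z_E$ for $|U-V|$ under $B_\delta$ and $E_\delta$. For $z\in[0,1]$ we have $(V-U-z)_+=\lambda\{u:U\le u,\ V>u+z\}$. So Fubini's theorem and symmetry give
\begin{equation}\label{eq:stoploss}
\begin{split}
\EX(Z_B-z)_+&=2\int_0^{1-z}\min_{[u,u+z]}h\;du,\\
\EX(Z_E-z)_+&=\int_0^{1-z}\bigl(h(u)+h(u+z)-z\bigr)_+\,du .
\end{split}
\end{equation}
Integrating over $z$ yields
\begin{align}
S_B(h)&:=\EX Z_B^2=4\iint_{u<v}\min_{[u,v]}h\;du\,dv,\label{eq:SB}\\
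S_E(h)&:=\EX Z_E^2=\iint_{[0,1]^2}\bigl(h(u)+h(v)-|u-v|\bigr)_+\,du\,dv.\label{eq:SE}
\end{align}
In particular, $S_B$ is concave and positively homogeneous, and $S_E$ is convex.

Both $B_\delta$ and $E_\delta$ are ordinal sums over the components of $\{h>0\}$. The summands are the Bertino and the diagonal copulas of the rescaled pieces of $h$. We call $\delta$ a \emph{tent diagonal} if $h(t)=\min\{t-p,q-t\}$ on every component $(p,q)$. For $h(t)=\min\{t,1-t\}$ we have $B_\delta=W$, the variable $Z_B$ is uniform on $[0,1]$, and $Z_E=\frac12$. A tent diagonal with components of lengths $u_k$ therefore satisfies
\begin{equation}\label{eq:tents}
\phi(\delta)=1-\tfrac32\sum_ku_k^2,\quad
\rho(B_\delta)=1-2\sum_ku_k^3,\quad
\rho(E_\delta)=1-\tfrac32\sum_ku_k^3 .
\end{equation}

For $N=2n$, let $\D_N^{0,2}$ consist of the diagonals having slope $0$ or slope $2$ on each interval $(\frac{i-1}N,\frac iN)$. Write an opening bracket at position $i$ if $h$ rises on this interval and a closing bracket if it falls. The result is a \emph{Dyck word}: it has $n$ brackets of each kind, and no initial segment contains more closing than opening brackets. Let $x_1<\dots<x_n$ be the positions of the opening brackets and $y_1<\dots<y_n$ those of the closing ones. We use two matchings of these positions.

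The \emph{queue matching} consists of the pairs $(x_i,y_i)$, with lengths $w_i=y_i-x_i$. In this language, the results we need from \cite{TST} read as follows.

\begin{Proposition}[{\cite[Lemma 3.6, Theorem 3.7]{TST}}]\label{prop:TST}
The union of the families $\D_N^{0,2}$ is uniformly dense in $\D$. For $\delta\in\D_N^{0,2}$, the copula $E_\delta$ is the shuffle with $N$ increasing stripes of equal width that belongs to the involution $x_i\leftrightarrow y_i$. In particular, $NZ_E$ is distributed as $w_i$ for a uniformly chosen index $i$.
\end{Proposition}

The \emph{stack matching} is the usual matching of brackets, obtained by repeatedly cancelling adjacent pairs `$(\,)$'. We denote the lengths of its pairs by $\ell_1,\dots,\ell_n$.

To relate it to $B_\delta$, exchange each point at which $h$ rises with the first later point at the same height. This is a $\lambda$-preserving involution. For $u\le v$, the pairs enclosing $[u,v]$ correspond to the heights below $\min_{[u,v]}h$, so the induced copula is $B_\delta$. Hence $NZ_B$ is obtained by choosing $i$ uniformly and then a uniform point of $[\ell_i-1,\ell_i+1]$.

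Finally, let $G$ be the graph on $\{1,\dots,n\}$ in which $i<j$ are adjacent if $x_j<y_i$. Queue pairs are never nested. So every neighbour of $i$ has exactly one bracket between $x_i$ and $y_i$, and the other pairs have none. This shows
\begin{equation}\label{eq:degree}
w_i=1+\deg_G(i).
\end{equation}

\section{A sharp inequality between Bertino and diagonal copulas}

Throughout this section, $\xi$ is uniform on $[0,1]$ and independent of all other random variables.

\subsection{Deleting brackets}

The two matchings have the same total length $\sum_iy_i-\sum_ix_i$, but they distribute it differently.

\begin{Example}
The shuffle $(3,5,1,6,2,4,8,7,11,12,9,10)$ considered in \cite{TST} has the word $(\,(\,)\,(\,)\,)\,(\,)\,(\,(\,)\,)$. Its queue lengths are $2,3,2,1,2,2$ and its stack lengths are $5,1,1,1,3,1$. This gives $J_\delta=[\frac{52}{72},\frac{59}{72}]$.
\end{Example}

We want to show that the stack matching always has many short pairs. Cancellation makes sense for an arbitrary finite word $\omega$ of brackets, although some brackets may remain unmatched. For $z\ge0$ set
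\[
\Gamma_z(\omega)=\sum_{(p,q)}\bigl(z-(q-p)\bigr)_+ ,
\]
where $(p,q)$ runs through the pairs of the stack matching of $\omega$.

\begin{Lemma}\label{lem:insert}
Inserting a bracket into a word does not decrease $\Gamma_z$.
\end{Lemma}

\begin{proof}
By mirror symmetry we may assume that an opening bracket is inserted, say between positions $r$ and $r+1$. Pairs lying on one side of this gap remain pairs and keep their lengths. The other pairs are nested, and we label them $(p_j,q_j)$ with
\[
p_k<\dots<p_1\le r<q_1<\dots<q_k .
\]
After the insertion, the bracket formerly at $q_1$ is matched with the new bracket. This pair has length $q_1-r\le q_1-p_1$. For $j\ge2$, the bracket formerly at $q_j$ is matched with the one at $p_{j-1}$. This pair has length $q_j+1-p_{j-1}\le q_j-p_j$.

So every old pair is replaced by a pair that is no longer. One further pair may appear, and it contributes a nonnegative term.
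\end{proof}

Every subword of $\omega$ thus gives a lower bound for $\Gamma_z(\omega)$. We choose the subword at random, with probabilities depending on the degrees in $G$, in the spirit of the probabilistic proofs of Tur\'an-type bounds in \cite{AS}.

\begin{Lemma}\label{lem:thin}
For every Dyck word $\omega$ with $n$ pairs and every $z\ge0$,
\[
\sum_{i=1}^n(z-\ell_i)_+\ \ge\ \sum_{i=1}^n\EX(z-2\xi w_i)_+-\frac n4 .
\]
\end{Lemma}

\begin{proof}
For $T\subseteq\{1,\dots,n\}$, let $\omega_T$ be the word formed by the brackets at $x_i$ and $y_i$ with $i\in T$. It is a Dyck word, and its graph is the subgraph of $G$ induced by $T$. Let $e(T)$ be the number of edges of this subgraph.

By \eqref{eq:degree}, the queue matching of $\omega_T$ has total length $|T|+2e(T)$. The stack matching of $\omega_T$ has the same total length. Lemma \ref{lem:insert} therefore gives
\[
\Gamma_z(\omega)\ge\Gamma_z(\omega_T)\ge(z-1)|T|-2e(T).
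\]
Now put each $i$ into $T$ independently with probability $\theta_i=\min\{1,\frac z{2w_i}\}$. Taking expectations and using $2\theta_i\theta_j\le\theta_i^2+\theta_j^2$ on every edge, we get
\[
\Gamma_z(\omega)\ge\sum_i\bigl((z-1)\theta_i-(w_i-1)\theta_i^2\bigr)
\ge\sum_i\bigl(z\theta_i-w_i\theta_i^2\bigr)-\frac n4 .
\]
It remains to observe that
\[
z\theta_i-w_i\theta_i^2=\int_0^{\theta_i}(z-2sw_i)\,ds=\EX(z-2\xi w_i)_+ .\qedhere
\]
\end{proof}

\subsection{From shuffles to arbitrary diagonals}

\begin{Theorem}\label{thm:cx}
Every $\delta\in\D$ satisfies
\begin{equation}\label{eq:cx}
2\xi Z_E\le_{cx}Z_B .
\end{equation}
In particular,
\begin{equation}\label{eq:linear}
\rho(E_\delta)\ge\frac{1+3\rho(B_\delta)}4 .
\end{equation}
Equality holds in \eqref{eq:linear} if and only if $\delta$ is a tent diagonal. In this case both sides of \eqref{eq:cx} have the same distribution.
\end{Theorem}

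\begin{proof}
Let $\delta\in\D_N^{0,2}$ and $z\ge0$. Apply Lemma \ref{lem:thin} with $Nz$ in place of $z$ and divide by $nN$. The descriptions of $Z_B$ and $Z_E$ in Section 2 give
\[
\EX(z-Z_B)_+\ge\EX(z-2\xi Z_E)_+-\frac5{4N}.
\]
By Proposition \ref{prop:TST}, every $\delta\in\D$ is a uniform limit of such diagonals. Since $\D_N^{0,2}\subseteq\D_{2N}^{0,2}$, we may assume $N\to\infty$. The laws of $Z_B$ and $Z_E$ converge weakly, so the inequality holds for $\delta$ without the error term.

Both sides of \eqref{eq:cx} are nonnegative and have mean $2\int h\,d\lambda$, so \eqref{eq:cx} follows. Comparing second moments gives $S_B\ge\frac43S_E$, which is \eqref{eq:linear}.

For a tent diagonal, both sides of \eqref{eq:cx} are uniform on $[0,u_k]$ conditionally on the $k$-th component, and both vanish outside the components. Hence they have the same distribution.

Conversely, suppose that $S_B=\frac43S_E$. Then equality holds for every summand of the ordinal sum, so we may assume $h>0$ on $(0,1)$. The continuous functions $z\mapsto\EX(Z_B-z)_+$ and $z\mapsto\EX(2\xi Z_E-z)_+$ are ordered and have the same integral over $[0,\infty)$. They therefore coincide, and $Z_B$ has the law of $2\xi Z_E$.

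By \eqref{eq:stoploss}, the essential supremum of $Z_B$ is $1$, so that of $Z_E$ is $\frac12$. Using \eqref{eq:stoploss} again and compactness, we find $u\in[0,\frac12]$ with $h(u)+h(u+\frac12)\ge\frac12$. This forces $h(u)=u$ and $h(u+\frac12)=\frac12-u$. The Lipschitz condition then gives $h(t)=\min\{t,1-t\}$ near $0$ and near $1$. (If $u\in\{0,\frac12\}$, this holds on all of $[0,1]$.) For small $\varepsilon>0$ we conclude that
\[
\frac{\varepsilon^2}2=\EX(Z_B-1+\varepsilon)_+=\EX(2\xi Z_E-1+\varepsilon)_+
\le\frac{\varepsilon^2}2\,\PP(2Z_E>1-\varepsilon).
\]
Hence $Z_E=\frac12$ almost surely. So $\int h\,d\lambda=\frac14$, which means that $h(t)=\min\{t,1-t\}$ everywhere.
\end{proof}

\begin{Remark}
By the equality case, \eqref{eq:cx} is sharp for all convex functions simultaneously. For instance,
\[
\EX Z_B^p\ge\frac{2^p}{p+1}\,\EX Z_E^p\qquad(p\ge1),
\]
and no larger constant is possible.
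\end{Remark}

\section{The least informative diagonals}

For $a\in[0,\frac12]$, let $\delta_a$ be the diagonal with
\[
h_a(t)=\min\{t,\,1-t,\,a\}.
\]
These diagonals already serve as examples in \cite{KS,TST}, and their Bertino copulas attain the lower bound in \eqref{eq:KS}. We show that they solve two further extremal problems.

Write $P=[a,1-a]$ for the plateau of $h_a$ and $m=1-2a$ for its length. Then (see the Appendix)
\begin{equation}\label{eq:values}
\phi(\delta_a)=\frac{3m^2-1}2,\qquad\rho(B_{\delta_a})=2m^3-1,
\end{equation}
and
\begin{equation}\label{eq:R}
\rho(E_{\delta_a})=R(a):=
\begin{cases}
1-24a^2+40a^3,&0\le a\le\frac14,\\
\frac32-6a+8a^3,&\frac14\le a\le\frac12 .
\end{cases}
\end{equation}

Fix $a\in(0,\frac12)$. We will bound $S_E$ from below and $S_B$ from above by affine functionals that are exact at $h_a$. For $t\in(0,1)$ put
\[
g_a(t)=\lambda\{v\in[0,1]:h_a(t)+h_a(v)>|t-v|\}.
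\]
Solving the linear inequalities shows that $g_a(1-t)=g_a(t)$ and
\begin{equation}\label{eq:g}
g_a(t)=
\begin{cases}
\min\{2t+a,\ t+\frac12\},&0<t\le a,\\[2pt]
\min\{2a,\frac{t+a}2\}+\min\{2a,\frac{1-t+a}2\},&t\in P.
\end{cases}
\end{equation}
Thus $g_a$ is nondecreasing on $(0,\frac12]$. On $P$ it is positive, concave and $\frac12$-Lipschitz, and it is constant there if and only if $a\ge\frac14$.

\begin{Lemma}\label{lem:SE}
Every $h\in\HH$ satisfies
\[
S_E(h)-S_E(h_a)\ge2\int_0^1g_a\,(h-h_a)\,d\lambda .
\]
Moreover, the derivative of the functional \eqref{eq:SE} at $h_a$ in a continuous direction $k$ is $2\int_0^1 g_ak\,d\lambda$.
\end{Lemma}

\begin{proof}
For the inequality, apply $y_+\ge x_++\mathbf 1_{\{x>0\}}(y-x)$ to the integrand in \eqref{eq:SE}. The formula for the derivative follows by dominated convergence, because $\{(u,v):h_a(u)+h_a(v)=|u-v|\}$ is a null set.
\end{proof}

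For $S_B$ there is much more freedom, since $h_a$ attains its minimum over a subinterval of $P$ at every point of that subinterval.

\begin{Lemma}\label{lem:SB}
Let $\psi:P\to(0,\infty)$ be continuous, concave and symmetric about $\frac12$, with $\int_P\psi\,d\lambda=2m^2$. Then every $h\in\HH$ satisfies
\[
S_B(h)-S_B(h_a)\le\int_P\psi\,(h-h_a)\,d\lambda+\int_{[0,1]\setminus P}4|1-2t|\,(h-h_a)(t)\,dt .
\]
The inequality is strict unless $h$ is constant on $P$.
\end{Lemma}

\begin{proof}
We first show that every Borel set $T\subseteq P$ satisfies
\begin{equation}\label{eq:core}
\int_T\psi\,d\lambda\ge2\lambda(T)^2,
\end{equation}
with strict inequality if $0<\lambda(T)<m$. Put $x=\lambda(T)$. Since $\psi$ is symmetric and nondecreasing on $[a,\frac12]$, the difference of the two sides is at least
\[
f(x)=2\int_a^{a+x/2}\psi\,d\lambda-2x^2 .
\]
We have $f(0)=f(m)=0$. The derivative $f'(x)=\psi(a+\frac x2)-4x$ is concave and positive at $0$. It therefore changes sign exactly once, and $f>0$ on $(0,m)$. This proves \eqref{eq:core}.

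Now split the integral in \eqref{eq:SB}. With $T_y=\{t\in P:h(t)>y\}$, the pairs $u<v$ in $P$ contribute at most
\[
\int_0^\infty2\lambda(T_y)^2\,dy\le\int_0^\infty\!\!\int_{T_y}\psi\,d\lambda\,dy=\int_P\psi h\,d\lambda .
\]
This inequality is strict if $h$ is not constant on $P$.

For any other pair, bound $\min_{[u,v]}h$ by $h(t)$, where $t\in\{u,v\}$ is the point farther from $\frac12$. Then $t\notin P$, and the other point ranges over an interval of length $|1-2t|$. So these pairs contribute at most $\int_{[0,1]\setminus P}4|1-2t|h(t)\,dt$.

All these estimates are equalities for $h=h_a$, and the claim follows by subtraction.
\end{proof}

We now choose $\psi$ so that the contributions of the plateau cancel.

\begin{Proposition}\label{prop:cert}
Let $\alpha\ge0$ and $\kappa\in\R$ be such that $\psi=2\alpha g_a+\kappa$ is positive on $P$ and $\int_P\psi\,d\lambda=2m^2$. Then $h_a$ is the unique maximizer over $\HH$ of
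\[
S_B(h)-\alpha S_E(h)-\kappa\int_0^1h\,d\lambda .
\]
The hypothesis can be met with $\alpha=0$, with $\alpha=1$, and with $\kappa=0$, $\alpha>0$.
\end{Proposition}

\begin{proof}
By Lemmas \ref{lem:SE} and \ref{lem:SB}, the value at $h$ minus the value at $h_a$ is at most
\[
\int_{[0,1]\setminus P}\bigl(4|1-2t|-2\alpha g_a(t)-\kappa\bigr)(h-h_a)(t)\,dt .
\]
Outside $P$ we have $h\le h_a$. The minimum of $\psi$ on $P$ is $\psi(a)$ and its mean is $2m$, so for $t\notin P$ we also have
\[
2\alpha g_a(t)+\kappa\le\psi(a)\le2m<4|1-2t| .
\]
The integral is therefore nonpositive. A maximizer must agree with $h_a$ outside $P$ and be constant on $P$, so by continuity it equals $h_a$.

For $\alpha\in\{0,1\}$, choose $\kappa$ so that $\psi$ has mean $2m$ on $P$. Then $\psi$ is $1$-Lipschitz on an interval of length $m$, whence $\psi\ge m>0$. For $\kappa=0$, take $\alpha=m^2/\int_Pg_a\,d\lambda$.
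\end{proof}

Together with Section 3, this identifies all possible intervals.

\begin{Theorem}\label{thm:intervals}
An interval $[x,y]$ equals $J_\delta$ for some $\delta\in\D$ if and only if $x\in[-1,1]$ and
\[
\frac{1+3x}4\ \le\ y\ \le\ R\Bigl(\tfrac12-\tfrac12\sqrt[3]{\tfrac{1+x}2}\Bigr),
\]
with $R$ as in \eqref{eq:R}. The lower bound is attained exactly by the tent diagonals, and the upper bound exactly by the diagonals $\delta_a$.
\end{Theorem}

\begin{proof}
The lower bound and its equality case are contained in Theorem \ref{thm:cx}. The values $x=1$ and $x=-1$ force $\delta=\delta_0$ and $\delta=\delta_{1/2}$, respectively, and then the two bounds coincide.

Let $|x|<1$, and choose $a$ with $2m^3-1=x$. If $\rho(B_\delta)=x$, then $S_B(h)=S_B(h_a)$. Proposition \ref{prop:cert} with $\kappa=0$ gives $S_E(h)\ge S_E(h_a)$, with equality only for $h=h_a$. This is the upper bound.

It remains to realize the intermediate values of $y$. By \eqref{eq:tents}, there is a single tent $h^*$ with $S_B(h^*)=S_B(h_a)=:\beta>0$. For $s\in[0,1]$ put $k_s=(1-s)h^*+sh_a$. Concavity gives $S_B(k_s)\ge\beta$, so $\beta k_s/S_B(k_s)$ belongs to $\HH$. By homogeneity, these functions form a continuous path from $h^*$ to $h_a$ on which $S_B=\beta$. The intermediate value theorem, applied to $S_E$, finishes the proof.
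\end{proof}

\section{Exact ranges for given footrule}

We need one more inequality for the queue matching. It says that, for a given total length, the sum of squares is largest when $G$ is complete.

\begin{Lemma}\label{lem:queue}
The queue lengths of every Dyck word satisfy
\[
\sum_{i=1}^nw_i^2\le\Bigl(\sum_{i=1}^nw_i\Bigr)^{3/2}.
\]
\end{Lemma}

\begin{proof}
We use induction on $n$, the case $n=1$ being trivial. Delete the pair $(x_n,y_n)$, and let $Q$ be the sum of the queue lengths of the remaining word. Let $l=\deg_G(n)$. If $l=0$, restoring the pair increases both sums by $1$, and $(Q+1)^{3/2}\ge Q^{3/2}+1$. So assume $l\ge1$.

The neighbours of $n$ form the clique $K=\{n-l,\dots,n-1\}$. Let $c$ be the number of edges between $K$ and $\{1,\dots,n-l-1\}$. Let $p$ be the number of vertices in the latter set that have a neighbour in $K$. Each such vertex $i$ satisfies $x_i<x_{n-l}<y_i$, so these $p$ vertices also form a clique. Since $c\le lp$, formula \eqref{eq:degree} gives
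\[
Q\ge l^2+2c+p^2\ge(l+c/l)^2 .
\]

In the shorter word, the lengths indexed by $K$ add up to $l^2+c$. Restoring the last pair raises each of them by $1$ and adds the length $l+1$. Hence $\sum_i w_i$ increases by $2l+1$, and $\sum_i w_i^2$ increases by
\[
2(l^2+c)+l+(l+1)^2=3l^2+3l+1+2c .
\]
The right-hand side of the claimed inequality increases by $f(\sqrt Q)$, where $f(q)=(q^2+2l+1)^{3/2}-q^3$. We have $f(l)=3l^2+3l+1$ and, for $q\ge l$,
\[
f'(q)=\frac{3(2l+1)}{1+\sqrt{1+(2l+1)/q^2}}\ge f'(l)=3l .
\]
Therefore $f(\sqrt Q)\ge3l^2+3l+1+3c$, which completes the induction.
\end{proof}

Next we recall the exact $\tau$-$\rho$ region. Define $F:[0,1]\to[0,1]$ by $F(0)=0$ and
\[
F(t)=\frac{3t}k-\frac2{k^2}-\frac{k-2}{\sqrt{k(k-1)}}\Bigl(t-\frac1k\Bigr)^{3/2},
\qquad\frac1k\le t\le\frac1{k-1},\quad k\ge2 .
\]
Equivalently, $F(\sum_iu_i^2)=\sum_iu_i^3$ for every probability vector of the form $u=(r,\dots,r,s)$ with $0\le s\le r$. By the Cauchy--Schwarz inequality, $F(t)\ge t^2$. According to \cite[Theorem 3.6]{SPT}, every copula satisfies
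\begin{equation}\label{eq:SPT}
\rho(C)\le1-2F\Bigl(\frac{1-\tau(C)}2\Bigr).
\end{equation}

We also use the identity
\begin{equation}\label{eq:tauB}
\tau(B_\delta)=\frac{4\phi(\delta)-1}3
\end{equation}
from \cite{FN02}, which can be checked as follows. For $\delta\in\D_N^{0,2}$, two independent observations from $B_\delta$ almost surely span intervals that are nested or disjoint. They are discordant exactly in the nested case, which has probability $2\EX Z_B$. This gives $\tau(B_\delta)=1-4\EX Z_B$, and the general case follows by continuity.

Finally, let $\overline\rho(x)=\max\{\rho(C):\phi(C)=x\}$. This function is given in closed form in \cite[Theorem 1.1]{AR}.

\begin{Theorem}\label{thm:phi}
Let $x\in[-\frac12,1]$, and put $t=\frac23(1-x)$ and $a=\frac12(1-\sqrt{1-t})$. As $\delta$ runs through the diagonals with $\phi(\delta)=x$, the following hold.
\begin{enumerate}
\item[(i)] The left endpoint of $J_\delta$ takes exactly the values in
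\[
\bigl[\,2(1-t)^{3/2}-1,\ 1-2F(t)\,\bigr].
\]
\item[(ii)] The right endpoint of $J_\delta$ takes exactly the values in
\[
\bigl[\,1-\tfrac32t^{3/2},\ \overline\rho(x)\,\bigr].
\]
\item[(iii)] The length of $J_\delta$ takes exactly the values in $[\frac12F(t),\Lambda(a)]$, where
\[
\Lambda(a)=
\begin{cases}
12a-48a^2+56a^3,&0\le a\le\frac14,\\
\frac12+6a(1-2a)^2,&\frac14\le a\le\frac12 .
\end{cases}
\]
The length $\Lambda(a)$ is attained only by $\delta_a$.
\end{enumerate}
\end{Theorem}

\begin{proof}
For $x\in\{-\frac12,1\}$ the only admissible diagonal is $\delta_a$, and the claims follow from \eqref{eq:values} and \eqref{eq:R}. So let $0<a<\frac12$. The admissible diagonals form a convex set containing $\delta_a$, and the three quantities are continuous on it. It thus suffices to find their extreme values.

(i) By Proposition \ref{prop:cert} with $\alpha=0$, the minimum is attained at $\delta_a$ and nowhere else. Its value is $2m^3-1$, and $m^2=1-t$. The upper bound follows from \eqref{eq:SPT} and \eqref{eq:tauB}. By \eqref{eq:tents}, it is attained by a tent diagonal $\delta^*$ whose component lengths form a probability vector $(r,\dots,r,s)$, $s\le r$, with sum of squares $t$.

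(ii) The maximum is $\overline\rho(x)$, because $\rho(E_\delta)$ is the largest value of $\rho$ for the diagonal $\delta$. For $\delta\in\D_N^{0,2}$, Proposition \ref{prop:TST} and Lemma \ref{lem:queue} give
\[
\EX Z_E^2=\frac2{N^3}\sum_iw_i^2\le2\Bigl(\frac1{N^2}\sum_iw_i\Bigr)^{3/2}=2\Bigl(\frac{\EX Z_E}2\Bigr)^{3/2}.
\]
By denseness, the inequality between the outer terms holds for all diagonals. If $\phi(\delta)=x$, then $\EX Z_E=\frac t2$, and we obtain $\rho(E_\delta)\ge1-\frac32t^{3/2}$. A single tent with base of length $\sqrt t$ gives equality.

(iii) By Theorem \ref{thm:cx} and part (i),
\[
\rho(E_\delta)-\rho(B_\delta)\ge\frac{1-\rho(B_\delta)}4\ge\frac{F(t)}2 ,
\]
with equality throughout for $\delta^*$. The length of $J_\delta$ equals $6(S_B(h)-S_E(h))$. So Proposition \ref{prop:cert} with $\alpha=1$ shows that $\delta_a$ is its unique maximizer. The maximal value is $R(a)-(2m^3-1)=\Lambda(a)$.
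\end{proof}

Parts (i) and (ii) are the exact $\phi$-$\rho$ regions of the Bertino copulas and of the diagonal copulas. Part (iii) shows how much the information in a diagonal can vary. As $x\to1$, the longest interval has length asymptotic to $2(1-x)$, whereas the shortest has length asymptotic to $\frac29(1-x)^2$.

We can now compare the diagonal with the footrule alone. Write $\Omega_x=\{\rho(C):\phi(C)=x\}$.

\begin{Corollary}\label{cor}
\begin{enumerate}
\item[(i)] Every $J_\delta$ has length at least $\frac29(1-\phi(\delta))^2$.
\item[(ii)] The largest length of an interval $J_\delta$ is $\frac4{49}(10+\sqrt2)=0.9317\ldots$, attained only by $\delta_a$ with $a=\frac{4-\sqrt2}{14}$. The largest length of an interval $\Omega_x$ is $\frac1{200}(217-12\sqrt6)=0.9380\ldots$
\item[(iii)] There is a diagonal with $\phi(\delta)=x$ and $J_\delta=\Omega_x$ if and only if $x\in[-\frac12,-\frac18]\cup\{1\}$.
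\end{enumerate}
\end{Corollary}

\begin{proof}
Part (i) follows from $F(t)\ge t^2$. The two maximizations in (ii) are carried out in the Appendix.

In (iii) the cases $x\in\{-\frac12,1\}$ are trivial. Otherwise, by the proof of Theorem \ref{thm:phi}(i), the left endpoints agree only for $\delta=\delta_a$. So we must decide whether $h_a$ minimizes $S_E$ among the functions in $\HH$ with the same integral. Note that $x\le-\frac18$ is equivalent to $a\ge\frac14$.

If $a\ge\frac14$, then $g_a=g_a(a)$ on $P$, while $g_a\le g_a(a)$ and $h\le h_a$ outside $P$. Lemma \ref{lem:SE} gives
\[
S_E(h)-S_E(h_a)\ge2\int_0^1\bigl(g_a-g_a(a)\bigr)(h-h_a)\,d\lambda\ge0 ,
\]
in agreement with \cite{AR}.

If $a<\frac14$, then $g_a$ is not constant on $P$. So there is a smooth $k$ supported in the interior of $P$ with $\int k\,d\lambda=0$ and $\int g_ak\,d\lambda<0$. For small $\varepsilon>0$ we have $h_a+\varepsilon k\in\HH$ and, by Lemma \ref{lem:SE}, $S_E(h_a+\varepsilon k)<S_E(h_a)$.
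\end{proof}

Theorems \ref{thm:intervals} and \ref{thm:phi} describe the projections of the set
\[
\{(\phi(\delta),\rho(B_\delta),\rho(E_\delta)):\delta\in\D\}
\]
onto all three coordinate planes. We have not determined this three-dimensional set itself and leave it as an open problem.

\section*{Appendix: Calculations for Sections 4 and 5}

We have $\int h_a\,d\lambda=a(1-a)$. Integration over the level sets of $h_a$ gives
\[
S_B(h_a)=2\int_0^a(1-2y)^2\,dy=\frac{1-m^3}3 .
\]
This proves \eqref{eq:values}. Dominated convergence, as in Lemma \ref{lem:SE}, and \eqref{eq:g} yield
\[
\frac d{da}S_E(h_a)=2\int_Pg_a\,d\lambda=
\begin{cases}
8a-20a^2,&0<a\le\frac14,\\
1-4a^2,&\frac14\le a<\frac12 .
\end{cases}
\]
Since $S_E(h_0)=0$, we obtain $S_E(h_a)=4a^2-\frac{20}3a^3$ on $[0,\frac14]$ and $S_E(h_a)=a-\frac43a^3-\frac1{12}$ on $[\frac14,\frac12]$. This is \eqref{eq:R}.

On $(0,\frac14)$ we have $\Lambda'(a)=12(1-8a+14a^2)$, and on $(\frac14,\frac12)$ we have $\Lambda'(a)=6(1-2a)(1-6a)<0$. So $\Lambda$ has its unique maximum at $a=\frac{4-\sqrt2}{14}$. There
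\[
\Lambda(a)=\tfrac87(1-a)=\tfrac4{49}(10+\sqrt2).
\]

Since $\Omega_{\phi,\rho}$ is convex, the length of $\Omega_x$ is concave in $x$, and it suffices to find a stationary point. By \cite[Remark 1.4]{AR}, the curve constructed in \cite{TST} is optimal on $[-\frac18,\frac14]$, that is,
\[
\overline\rho(x)=x+\tfrac38-\tfrac{\sqrt6}{36}(1-4x)^{3/2}
\]
on this interval. With $x=\frac14-6s^2$ and $s\in[0,\frac14]$, the length of $\Omega_x$ is
\[
\tfrac{13}8-6s^2-8s^3-2\bigl(\tfrac12-4s^2\bigr)^{3/2}.
\]
Its derivative vanishes when $(\frac12-4s^2)^{1/2}=\frac12+s$, that is, at $s=\frac{\sqrt6-1}{10}\in(0,\frac14)$. The value there is $\frac1{200}(217-12\sqrt6)$.

\begin{thebibliography}{99}

\bibitem{AS} N. Alon, J.H. Spencer, \emph{The Probabilistic Method}, 4th ed., Wiley, 2016.

\bibitem{AR} J. Ansari, M. Rockel, The exact Spearman rho--footrule region via optimal transport with applications to finite rankings, mixability, and Chatterjee's rank correlation, arXiv:2608.20176 (2026).

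\bibitem{ARS} J. Ansari, M. Rockel, S. Steinma{\ss}l, The exact region determined by Spearman's rho and Gini's gamma, arXiv:2609.19890 (2026).

\bibitem{FT} L. Ferbar Tratar, D. Kokol Bukov\v{s}ek, B. Moj\v{s}kerc, J.I. Orenday Lares, M. Rockel, N. Stopar, The exact region determined by Blomqvist's beta, Spearman's footrule and Kendall's tau, arXiv:2607.12841 (2026).

\bibitem{FN97} G.A. Fredricks, R.B. Nelsen, Copulas constructed from diagonal sections, in: \emph{Distributions with Given Marginals and Moment Problems}, Kluwer, 1997, 129--136.

\bibitem{FN02} G.A. Fredricks, R.B. Nelsen, The Bertino family of copulas, in: \emph{Distributions with Given Marginals and Statistical Modelling}, Kluwer, 2002, 81--91.

\bibitem{Ki} J.F.C. Kingman, The effect of queue discipline on waiting time variance, Proc. Cambridge Philos. Soc. 58 (1962) 163--164.

\bibitem{KLMS} D. Kokol Bukov\v{s}ek, P. Lazi\'c, B. Moj\v{s}kerc, N. Stopar, The exact region determined by Spearman's footrule, Gini's gamma and Kendall's tau, arXiv:2601.07993 (2026).

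\bibitem{KStau} D. Kokol Bukov\v{s}ek, N. Stopar, On the exact regions determined by Kendall's tau and other concordance measures, Mediterr. J. Math. 20 (2023) 147.

\bibitem{KS} D. Kokol Bukov\v{s}ek, N. Stopar, On the exact region determined by Spearman's rho and Spearman's footrule, J. Comput. Appl. Math. 437 (2024) 115463.

\bibitem{NQRU} R.B. Nelsen, J.J. Quesada-Molina, J.A. Rodr\'iguez-Lallena, M. \'Ubeda-Flores, Best-possible bounds on sets of bivariate distribution functions, J. Multivariate Anal. 90 (2004) 348--358.

\bibitem{SPT} M. Schreyer, R. Paulin, W. Trutschnig, On the exact region determined by Kendall's $\tau$ and Spearman's $\rho$, J. R. Stat. Soc. Ser. B 79 (2017) 613--633. Numbering as in arXiv:1502.04620.

\bibitem{SS} M. Shaked, J.G. Shanthikumar, \emph{Stochastic Orders}, Springer, 2007.

\bibitem{Ta} D.G. Tambouratzis, On a property of the variance of the waiting time of a queue, J. Appl. Probab. 5 (1968) 702--703.

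\bibitem{TST} M. Tschimpke, M. Schreyer, W. Trutschnig, Revisiting the region determined by Spearman's $\rho$ and Spearman's footrule $\phi$, arXiv preprint (2024).

\bibitem{Va} O.A. Vasicek, An inequality for the variance of waiting time under a general queuing discipline, Oper. Res. 25 (1977) 879--884.

\end{thebibliography}

\end{document}
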